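# The Exact Limit of Long Input-Delay Compensation for a First-Order Plant with Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest known input delay that feedback can compensate is studied for a first-order plant whose pole varies arbitrarily in time within $[p-B,p]$, where $p,B>0$. No causal controller stabilizes this plant once the delay reaches
$$\tau_c=\frac1p\ln\frac{2(B+p)}{B}+\frac1B\ln\frac{B+p}{p}.$$
The main result is that this bound is exact whenever $p/B$ is below an absolute constant, which is not computed. In this regime of long delays, the plant is stabilizable if and only if $\tau<\tau_c$. For all $p<B$, the true limit is within $1/B$ of $\tau_c$. For $p=3B$ it is strictly smaller than $\tau_c$, so some restriction on $p/B$ is necessary. These results measure how far the delay-compensated $\mathcal L_1$ adaptive controller of Nguyen and Dankowicz can be improved.

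## 1 Introduction

A controller that acts through a delay must commit its input before it knows the state on which that input will act. With an exact linear model, prediction removes this difficulty for any delay [2, 3]. When a parameter varies in time, the prediction depends on future values that no adaptation law can learn.

Nguyen and Dankowicz [1] treat such plants by inserting a compensation delay in the state predictor of an $\mathcal L_1$ adaptive controller [4]. They prove stability under a delay-dependent norm condition, and leave an explicit estimate of the admissible delays open. This raises the question of how much delay any controller can tolerate for their plants.

Earlier work addresses related questions. Optimal $H_\infty$ design for delay systems [5] yields sufficient conditions through the small-gain theorem, and averaged predictors [6] do so for switched plants with nearby modes. The closest analysis is that of Karafyllis and Krstic [7]. They bound the time-varying uncertainty tolerated by a particular predictor for a scalar discrete-time plant, and propose a minimax redesign. Work in [8] limits the attenuation of additive disturbances by any stabilizer. The delay margins in [9] concern an uncertain delay and linear time-invariant control. Exact limits over all feedback laws go back to Guo and coauthors [10, 11], with a recent example in [12], but these concern plants without input delay.

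In this paper, we obtain a closed-form threshold over all causal controllers for the first-order plant when $p/B$ is sufficiently small. To our knowledge, no such threshold was known for any range of parameters. Necessity follows from a short pulse argument that holds for all $p$ and $B$. The main work is to construct a controller that loses nothing against that argument, whatever the parameter does.

Section 2 states the problem. Section 3 recasts it as a pursuit game and proves the necessary condition. Section 4 converts strategies for the game into controllers. Section 5 proves exactness. Section 6 compares the results with [1] and shows that the formula fails for $p=3B$. Section 7 concludes.

## 2 The Open-Loop Plant

The plant of [1] is
$$\dot x=A_mx+b\big(u(t-\tau)+\theta^\top(t)x+\sigma(t)\big),\qquad \|\theta(t)\|_2\le\theta_b, \tag{1}$$
with $A_m$ Hurwitz, $\sigma$ bounded, and $u=0$ on $[-\tau,0)$. We study
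$$\dot x=(p-\beta(t))x+u(t-\tau)+\sigma(t),\qquad 0\le\beta(t)\le B, \tag{2}$$
where $x$ is scalar, $\beta$ is measurable, and $p,B,\tau>0$ are known. The first-order case of (1), with $A_m=-a$, $b=1$ and $\theta_b>a$, corresponds to $p=\theta_b-a$ and $B=2\theta_b$.

A *causal controller* is any rule that determines a locally integrable $u$ on each interval $[0,t]$ from the histories of $x$, $\beta$ and $\sigma$ on $[0,t]$. The plant is *stabilizable* if there are a causal controller and constants $C,\omega>0$ such that
$$|x(t)|\le Ce^{-\omega t}|x(0)|+C\|\sigma\|_\infty \tag{3}$$
for all $x(0)$, $\beta$ and $\sigma$. Our negative results thus allow the controller to measure the parameter. The controllers we construct use only samples of $x$.

A controller can delay its own output, so stabilizability passes to smaller delays. Let $\tau^*$ be the supremum of the stabilizable delays.

In all proofs, time is scaled so that $B=1$. We write $z^+=\max(z,0)$ and
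$$E=\frac p{1+p},\quad h=\ln\frac1E,\quad \rho=\frac{1-E}2,\quad T=\frac1p\ln\frac1\rho,\quad\text{so that}\quad \tau_c=T+h.$$
Here $T\ge h$, because $(1+1/p)^p\le2(1+p)$.

## 3 Reference Pursuit Game

Define $U(t)=x(0)+\int_0^te^{-ps}u(s-\tau)\,ds$, and define $Y$ by $e^{-pt}x=U-Y$. When $\sigma=0$,
$$\dot Y=\beta\,(U-Y),\qquad Y(0)=0. \tag{4}$$
We regard $U$ as a pursuer that must fix its path $\tau$ time units in advance. The target $Y$ can wait or move toward the pursuer, and it escapes by making the committed path overshoot.

### 3.1 Delay-dependent necessary condition

**Theorem 1.** *Let $p,B>0$, $\tau\ge\tau_c$, $\sigma=0$ and $x(0)\ne0$. For every causal controller, there is a $\beta$ with values in $\{0,B\}$ for which $x(t)\not\to0$. If $\tau>\tau_c$, there is a smooth admissible $\beta$ for which $x$ is unbounded, with a bound on $|\dot\beta|$ that depends only on $p$, $B$ and $\tau$.*

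*Proof.* Fix a pulse $\pi:[0,h]\to[0,1]$, extended by zero. Let $\psi(r)=\pi(r)\exp(-\int_r^h\pi)$, whose integral is $\bar\psi=1-\exp(-\int\pi)$. Write $\xi_\beta=e^{-pt}x$ for the closed-loop response to $\beta$.

Suppose that $\beta$ vanishes after time $s$, and put $\beta'=\beta+\pi(\cdot-s)$. Both histories produce the same $U$ up to $s+\tau$. On $[s,s+\tau]$, the difference $\Delta=\xi_\beta-\xi_{\beta'}$ therefore satisfies $\dot\Delta=\pi(t-s)\xi_{\beta'}=\pi(t-s)(\xi_\beta-\Delta)$. Hence, on $[s+h,s+\tau]$,
$$\xi_\beta-\xi_{\beta'}\equiv z(\beta,s):=\int_0^h\psi(r)\xi_\beta(s+r)\,dr=\int_0^h\pi(r)\xi_{\beta'}(s+r)\,dr. \tag{5}$$
Let $s'=s+\tau-h$, so that $s'\ge s+h$. Then (5) gives $z(\beta,s')-z(\beta',s')=\bar\psi\,z(\beta,s)$. One of the two terms on the left has modulus at least $\bar\psi|z(\beta,s)|/2$.

Start from $z(0,0)=\bar\psi x(0)$. At each time $s_j=j(\tau-h)$, insert or omit the pulse so as to keep the larger term. Whichever choice is made at $s_j$, one of the two integrals in (5) involves the resulting trajectory. It follows that
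$$\max_{[s_j,s_j+h]}|x|\ge\frac{\bar\psi|x(0)|}{\max(1,h)}\Big(\frac{\bar\psi}2e^{p(\tau-h)}\Big)^j.$$
For $\pi\equiv1$, the factor in parentheses is $e^{p(\tau-\tau_c)}\ge1$. If $\tau>\tau_c$, it still exceeds 1 for some smooth pulse supported in $(0,h)$. ∎

### 3.2 Value of the game

The *state* at time $c$ is $X_c=U(c+\cdot)-Y(c)\in L^\infty[0,\tau]$. A *strategy* extends the initial path $U$, in a locally bounded way, so that $U$ on $[0,c+\tau]$ depends only on $\beta$ on $[0,c]$. For an initial state $X$, define
$$v_H(X)=\inf_{\text{strategies}}\ \sup_\beta\|X_H\|_\infty .$$
Strategies can be added and scaled, because (4) is linear for each $\beta$. Thus $v_H$ is a seminorm. If a strategy is followed until a causally determined time $c\le H$, concatenation gives
$$v_H(X)\le\sup_\beta v_{H-c}(X_c). \tag{6}$$
We denote the constant state by $\mathbf 1$.

We repeatedly use scalar comparison. In particular, for given $U$ and a given initial value, the largest possible $Y$ solves $\dot Y=(U-Y)^+$.

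## 4 Control Framework with a Game-Driven Predictor

A strategy may depend on $\beta$ and may produce a discontinuous $U$. The next lemma removes both features. It uses the guide construction of Krasovskii and Subbotin [13] and a waiting period as in [14].

**Lemma 1.** *Suppose that $\sup_He^{p'H}v_H(\mathbf1)<\infty$ for some $p'>p$. Then (2) is stabilizable by a controller that uses only periodic samples of $x$.*

*Proof.* Choose a multiple $H$ of $\tau$ and a strategy from $\mathbf 1$ that guarantees $\|X_H\|_\infty\le\eta:=e^{-p(H+\tau)}/4$. We describe one cycle of length $H+\tau$.

If $x(0)=0$, use $u=0$. Otherwise, divide $U$ and $Y$ by $x(0)$, so that $\dot Y=\beta(U-Y)-\tilde\sigma$ with $\tilde\sigma=e^{-pt}\sigma/x(0)$. The controller can compute $Y$ from $x$ and its own input. Divide time into cells of length $\epsilon$, with $\tau/\epsilon$ an integer.

The controller simulates the game. Let $\hat Y$ be the simulated target, and let $\hat U$ be the output of the strategy, clipped to $[0,1]$. On a cell that begins with $Y\ge\hat Y$, set $\dot{\hat Y}=(\hat U-\hat Y)^+$. On the other cells, set $\dot{\hat Y}=-(\hat Y-\hat U)^+$. Since $\hat Y\in[0,1]$, these motions are also admissible against the unclipped path. Consequently,
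$$|\hat Y(H+\tau)-\hat Y(H)|\le\eta.$$

At each grid time $t$, the controller knows $\hat U$ on $[t+\tau,t+\tau+\epsilon]$. For $t<H$, it chooses the true $U$ there to be Lipschitz, continuous with the preceding piece, and within $\epsilon^2$ of $\hat U$ in $L^1$. It ends the last piece at $U(H+\tau)=\hat Y(H)$, and sets $u=0$ on $[H,H+\tau]$. Only finitely many paths can occur, so $|u|\le C|x(0)|$.

Let $e=Y-\hat Y$. While $e$ retains the sign it had at the start of the cell, $\frac d{dt}|e|\le|U-\hat U|+|\tilde\sigma|$. At all times, the same bound holds with 1 added on the right. Integrating from the last zero of $e$ gives
$$|e(t)|\le\epsilon+H\epsilon+\int_0^t|\tilde\sigma| .$$
If $(1+H)\epsilon\le\eta$, then $|x(H+\tau)|\le|x(0)|/2+C\|\sigma\|_\infty$. The input history is again zero, so the cycle can be repeated. This proves (3). ∎

A first application is to aim at the center of the reachable set, a standard device in pursuit with delayed information (see, e.g., [15]).

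**Theorem 2.** *If $0<p<B$, then*
$$\tau_c-\frac1B<\tau_m:=\frac{\ln2}p+\frac{\ln(B/p)}{B-p}\le\tau^*\le\tau_c .$$

*Proof.* The first inequality follows from
$$\tau_c-\tau_m=\frac{1+p}p\ln(1+p)-\frac{p\ln(1/p)}{1-p}<(1+p)-p.$$
The last is Theorem 1. By Lemma 1 and the continuity of $\tau_m$ in $p$, it remains to prove that $v_H(\mathbf 1)=O(e^{-pH})$ when $\tau+\epsilon\le\tau_m$ for some $\epsilon>0$.

At time $i\epsilon$, let $J_i$ be the interval of values that $Y$ can reach by time $i\epsilon+\tau$. Place $U$ at its midpoint on $[i\epsilon+\tau,(i+1)\epsilon+\tau)$. Then the intervals are nested, and $Y$ stays in $J_i$ after time $i\epsilon$.

We claim that $|J_i|\le e^{p(\tau-i\epsilon)}$. This is clear for $i\epsilon\le\tau$. Let $c=i\epsilon>\tau$. By induction, for $t\in[c,c+\tau)$, the point $U(t)$ is within $Ae^{-pt}$ of every point of $J_i$, where $A=e^{p(2\tau+\epsilon)}/2$. The length $l(t)$ of the interval reachable from time $c$ thus obeys $\dot l\le(Ae^{-pt}-l)^+$. Hence
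$$|J_i|\le Ae^{-pc}\max_{r\ge0}\frac{e^{-pr}-e^{-r}}{1-p}=Ae^{-pc}p^{p/(1-p)}\le e^{p(\tau-c)}.$$
This proves the claim, and the bound on $v_H(\mathbf 1)$ follows. ∎

## 5 Performance at the Critical Delay

**Theorem 3.** *There is an absolute constant $p_0>0$ such that, for $0<p<p_0B$, the plant (2) is stabilizable if and only if $\tau<\tau_c$.*

Throughout this section, $\tau=\tau_c=T+h$. We will show that
$$\sup_He^{pH}v_H(\mathbf1)<\infty. \tag{7}$$
The proof of Theorem 1 leaves no margin: the pursuer must shrink the state by $\rho=e^{-pT}$ per time $T$, whether the target waits or moves. Moreover, the target may choose when to move. We therefore construct a class of paths that the pursuer can reproduce after time $T+\varphi$ at scale exactly $e^{-p(T+\varphi)}$. The shift $\varphi$ is read from the target's motion.

Put $R=h^2$ and $\delta=ph$. All statements below hold for sufficiently small $p$. Constants are absolute, and $o(1)$ terms are uniform as $p\to0$. Note that $h\to\infty$, $pT\to\ln2$, and $ph^n\to0$ for every $n$.

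### 5.1 Standard paths

For $n>0$, let
$$q_n(s)=\max_{\mu\ge0}\big[\mu s-n(\mu-1)^2\big]=\begin{cases}s+s^2/(4n),&s\ge-2n,\\-n,&s\le-2n,\end{cases}$$
and put $q=q_{7/2}$. The function $q_n(s)$ is nondecreasing in $s$ and nonincreasing in $n$. Moreover,
$$e^r\ge1+q_1(r),\qquad q_1(r)+q_2(s)\ge q_3(r+s). \tag{8}$$
The first inequality follows from $e^r\ge\mu(1+r-\ln\mu)\ge\mu(2+r-\mu)$. The second follows by using a common $\mu$.

Let $w=0$ on $(-\infty,-h/2-2]$ and $w=q_2$ on $[-h/2,\infty)$, with linear interpolation in between. Then $w\ge q_2$ everywhere, and $w\le0$ on $(-\infty,0]$.

Put $g=w+w'$. This function is nonincreasing before $-h/2$, nondecreasing afterwards, and at least $-3$. For $s\ge-4$ it equals $1+\frac54s+\frac18s^2$. Define
$$U_0(t)=\max\{\rho,\,1-Eg(t-h)\},\qquad D(s)=1-E-Eq(s)=2\rho\,(1-pq(s)).$$

We have $U_0=1$ for $t\le0$, and $U_0=\rho$ for $t\ge4p^{-1/2}$. For $t\le R+h$, we have $U_0=1-Eg(t-h)=1+o(1)$. The function $D$ is nonincreasing and equals $1+o(1)$ on $[-R,R]$. Since $g(R)\ge1+q(R)$,
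$$U_0(t)\le D(s)\qquad\text{for }t\ge R+h,\ s\le R. \tag{9}$$

A path $U$ on $[-R,\tau-R]$ is *standard* if:

- **(S1)** $\min(0.9,U_0)-\delta\le U\le U_0+\delta$.
- **(S2)** $U=\rho$ on $[T/2,\tau-R]$.
- **(S3)** For every $s\in[-R,R]$, the solution of $\dot Y_s=(U-Y_s)^+$, $Y_s(s)=0$, satisfies $Y_s\le D(s)$ on $[s,\tau-R]$.

**Lemma 2.** *The path $U_0$ is standard.*

*Proof.* Only (S3) needs proof, and by (9) only up to time $R+h$. Since $U_0$ is unimodal, $Y_s$ follows $\dot Y=U_0-Y$ until it meets $U_0$, and is then constant. At time $c+h$, the solution of this linear equation is
$$1-E\big(w(c)+e^{s'-c}\big),\qquad s'=s+\ln\big(1-Ew(s-h)\big).$$
By (8), this is at most $1-E-Eq_3(s')$. If $s\le h$, then $s'\ge s$, so $q_3(s')\ge q(s)$. If $h<s\le R$, then $s'\ge s-1$, and $q_3(s-1)\ge q(s)$ because $h$ is large. ∎

### 5.2 Response to the target

Start at time $-R$ with $Y(-R)=0$ and a standard path $U$. Write $V(c)=U(c+\tau)$ for the value chosen at time $c$. Let $c_*$ be the first time in $[-R,R]$ at which $Y=1/2$, and call this the *moving case*. If there is no such time, put $c_*=R$ and call this the *waiting case*.

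For $t\in[-R,c_*]$, let $s(t)$ be the largest $s\in[-R,t]$ with $Y_s(t)\ge Y(t)$. This is the latest departure time from 0 that could account for the present position of the target. By comparison, $s(t)$ is nondecreasing. Therefore
$$\lambda(c)=\sup_{-R\le t\le c}\big(t-s(t)\big)$$
is nondecreasing and 1-Lipschitz. Put $\lambda=0$ before $-R$, and $\Lambda=\lambda(c_*)$.

On $[-R,c_*]$ we have $U\ge0.8$. Thus $Y$ is nondecreasing, and $\frac12\ge Y(t)=Y_{s(t)}(t)\ge0.8(1-e^{s(t)-t})$. This implies
$$\Lambda\le2Y(c_*)\le1. \tag{10}$$

Until $c_*$, the pursuer plays
$$V(c)=\rho\big[1-Eg(c)+EK\big(\lambda(c)+\dot\lambda(c)\big)\big], \tag{11}$$
where the absolute constant $K$ is fixed in the proof of Lemma 4. By (S2), formula (11) also holds for $T/2-\tau\le c<-R$.

**Lemma 3.** *In the waiting case, put $y=4\rho EK\Lambda$ and continue with $V(c)=y+\rho U_0(c+h)$ for $c>R$. Then $\tilde U(t)=(U(t+T)-y)/\rho$ is standard.*

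*Proof.* For $t>R+h$ we have $\tilde U=U_0$. For $t\le R+h$,
$$\tilde U(t)=U_0(t)+EK\big(\lambda(t-h)+\dot\lambda(t-h)-4\Lambda\big).$$
This gives (S1) and (S2).

By (9), it suffices to check (S3) for $t\le R+h$. Any target starting from 0 at time $s$ has position $\int_s^t\psi\tilde U$, where $\psi(r)=\beta(r)\exp(-\int_r^t\beta)$. Here $0\le\psi\le1$ and $\int\psi\le1$.

If $\int\psi<1/2$, the position is below $0.6<D(s)$. Otherwise, $\int\psi\,(\lambda+\dot\lambda-4\Lambda)\le\Lambda+\Lambda-2\Lambda=0$. The position is then at most $\int\psi U_0$, which is at most $D(s)$ by Lemma 2. ∎

In the moving case, define
$$\nu=c_*-\Lambda,\quad y=D(\nu),\quad d=1-2pq(\nu),\quad \varphi=\frac{\nu-\ln d}{1+p},\quad\gamma=e^{-p\varphi}.$$
Then $y=\rho(1+d)$ and $d=\gamma e^{\nu-\varphi}$. Since $-R\le\nu\le s(c_*)\le R$, we have $d,\gamma=1+o(1)$ and $\varphi=\nu+o(1)$. Also, (S3) and comparison give
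$$Y(t)\le D(s(c_*))\le y\qquad\text{for }c_*\le t\le\tau-R. \tag{12}$$

**Lemma 4.** *In the moving case, continue with $V(c)=y-\rho\gamma\min\{0.9,U_0(c+h-\varphi)\}$ for $c>c_*$. For a suitable absolute constant $K$, the path*
$$\tilde U(t)=\frac{y-U(t+T+\varphi)}{\rho\gamma}$$
*is standard. Moreover, $d/\gamma\le1+Cp$.*

*Proof.* Let $t_*=c_*+h-\varphi$, so that $t_*\le h+2$. After $t_*$ we have $\tilde U=\min(0.9,U_0)$, which gives (S2). Before $t_*$, with $c=t+\varphi-h$,
$$\gamma\tilde U(t)=d+Eg(c)-EK\big(\lambda(c)+\dot\lambda(c)\big).$$
There $\tilde U=1+o(1)$. Since $c\le\nu+1$, both $\tilde U$ and $d/\gamma$ are at most
$$\exp\big(p\,[\varphi-2q(\nu)+g(\nu+1)^+]\big)\le1+Cp.$$
Indeed, the bracket is bounded above for $\nu\le0$, and it is $-\nu^2/56+O(1+\nu)$ for $\nu\ge0$. As $U_0\ge1-Eg(2)$ before $t_*$, (S1) follows.

We prove (S3) for a departure time $r\in[-R,R]$. After $t_*$, we have $\tilde U\le0.9\le D(r)$. It therefore suffices to take $r<t_*$ and bound the nondecreasing solution $\tilde Y_r$ at $t_*$.

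*Step 1: reduction.* Write $\gamma\tilde Y_r(t)=d-E\zeta(c)$ and $c_r=r+\varphi-h$. Then
$$\dot\zeta=-\big(\zeta+g-K(\lambda+\dot\lambda)\big)^+,\qquad\zeta(c_r)=d/E=\gamma e^{r+\nu-c_r}. \tag{13}$$
The required bound is $\zeta(c_*)\ge(d-\gamma)/E+\gamma(1+q(r))$.

Let $\chi=2q(\nu)-\nu-q_2(\nu)$. It equals $\nu^2/56$ for $\nu\ge-4$, is at least $2/7$ for $\nu\le-4$, and equals $|\nu|-5$ for $\nu\le-7$. As $|\nu|\le R$, it follows that
$$d-1-\ln d\le4p^2q(\nu)^2\le\chi/2.$$
Furthermore, $\gamma=e^{E(\ln d-\nu)}\ge1+E(\ln d-\nu)$ and $(d-1)/E=d-1-2q(\nu)$. Combining these facts gives $(d-\gamma)/E\le-q_2(\nu)-\chi/2$. So it is enough to prove
$$\zeta(c_*)+q_2(\nu)+\chi/2\ge\gamma\,(1+q(r)). \tag{14}$$

*Step 2: large $|\nu|$ or large $r$.* For $\kappa\in\{0,2\}$, put
$$\Phi_\kappa(c)=\gamma e^{r+\nu-c}-q_2(c)-\kappa.$$
Since $q_2'\ge0$ and $g\le q_2+q_2'+2$, the function $\Phi_2$ is a subsolution of (13). Also $\Phi_2(c_r)\le\zeta(c_r)$. Hence $\zeta\ge\Phi_2$.

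Because $c_*\le\nu+1$, the left side of (14) minus the right side is at least
$$\gamma\big[e^{r-1}-1-q(r)\big]+\big[\chi/2-2-q_2(\nu+1)+q_2(\nu)\big].$$
Both brackets are bounded below. The first tends to infinity as $r\to+\infty$, and the second as $|\nu|\to\infty$. Thus (14) holds unless $|\nu|\le C_0$ and $r\le C_0$, where $C_0$ is absolute and does not depend on $K$. Assume these two bounds from now on.

*Step 3: an initial bound.* Let $c_1=c_*-2$, which exceeds both $c_r$ and $-h/2$. Take $\kappa=2$ if $r\le-7$, take $\kappa=0$ otherwise, and write $\Phi=\Phi_\kappa$. We claim that $\zeta(c_1)\ge\Phi(c_1)$.

For $\kappa=2$, this was shown in Step 2. For $r>-7$, note that $w'\ge-1$ and that $w'$ is negative only for $c\le-h/2$, where $\gamma e^{r+\nu-c}\ge1$. Hence $\gamma e^{r+\nu-c}-w(c)$ is a subsolution of (13). It agrees with $\zeta$ at $c_r$, because $w(c_r)=0$. This proves the claim.

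*Step 4: removal of the lag.* We have $[c_1,c_*]\subset[-C_0-2,C_0+1]$. On $[c_1,c_*]$, for an absolute constant $C_1$, the function $g$ is $C_1$-Lipschitz and
$$0\le-\Phi'=\Phi+\kappa+g\le C_1.$$
Fix $K=2C_1$. Introduce the slowed clock
$$\vartheta(c)=c_1+\frac{2-\Lambda}{2-\Lambda+\lambda(c_1)}\int_{c_1}^c(1-\dot\lambda).$$
Since $\Lambda\le1$, it satisfies
$$\vartheta(c_*)=\nu,\qquad0\le c-\vartheta\le\lambda,\qquad\dot\vartheta\ge0,\qquad0\le 1-\dot\vartheta\le\lambda+\dot\lambda.$$
Consequently,
$$\Phi(\vartheta)+g(c)-K(\lambda+\dot\lambda)\le-\Phi'(\vartheta)-C_1(\lambda+\dot\lambda)\le-\Phi'(\vartheta)\dot\vartheta .$$
The last expression is nonnegative, so $\Phi\circ\vartheta$ is a subsolution of (13). Together with Step 3, this yields
$$\zeta(c_*)+q_2(\nu)\ge\gamma e^r-\kappa.$$
If $\kappa=0$, then (14) follows from $e^r\ge1+q(r)$. If $\kappa=2$, it follows from $1+q(r)=-5/2$ and $\gamma\ge4/5$. ∎

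### 5.3 Proof of Theorem 3

A *starting position* is a pair $(c_0,X)$ consisting of a time and a state. It is either $(-\tau,\mathbf1)$ or $(-R,U)$ with $U$ standard. Let $m(H)$ be the supremum of $e^{p(c_0+H')}v_{H'}(X)$ over all starting positions and all $H'\le H$. It is finite, because these states are uniformly bounded.

Fix a starting position and $H\ge3\tau$, and let $t_f=c_0+H$. Call a state $X$ at time $c$ *safe* if
$$e^{pt_f}v_{t_f-c}(X)\le m(H-1).$$
The safe states at a given time form a convex set. We will show that the pursuer can force a safe state. We use two criteria, valid for $c_0+1\le c\le T+1$.

**(a)** *If $Y(c)$ and the values of $U$ on $[c,c+\tau]$ lie in an interval of length $l$ with $2l\le e^{-p(c+3h)}$, then the state is safe.*

To see this, play the midpoint of the interval for time $\tau$. The state becomes $z\mathbf1$ with $|z|\le l/2$. By the definition of $m$, this state is safe if $|z|e^{p(c+2\tau)}\le1$. That inequality holds because $e^{2p\tau}=4(1+p)^2e^{2ph}\le4e^{3ph}$. Now apply (6).

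**(b)** *If $X_c=\pm e^{-p(c+R)}(\tilde U-z)$, with $\tilde U$ standard and $0\le z\le1+5\delta$, then the state is safe.*

For $z=0$, this follows from the definition of $m$. For $z=1+5\delta$, (S1) gives $\rho-\delta\le\tilde U\le z$. Criterion (a) then applies, since
$$2l=e^{-p(c+R)}(1+E+12\delta)\le e^{-p(c+3h)}.$$
Convexity covers the remaining values of $z$.

*The constant starting position.* The committed path equals $U_0$ on $[-\tau,0]$. Continue with $U=U_0$. At time $-R$ we have $0\le Y\le1$, so Lemma 2 and (b) apply.

*A standard starting position, moving case.* Follow Lemma 4 until $c=T+\varphi-R$. Up to time $\tau-R$, (S1) and (12) keep $Y$ in $[\rho-\delta,y]$. At any later time $t\le c$, we have $t-\tau\le\min(c_*,1-h)$, so (11) gives $U(t)\in[\rho,\rho+\delta]$. Thus $Y(c)\in[\rho-\delta,y]$ in either event.

Now $X_c=-\rho\gamma(\tilde U-z)$, where $\rho\gamma=e^{-p(c+R)}$ and
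$$0\le z=\frac{y-Y(c)}{\rho\gamma}\le\frac{d+\delta/\rho}\gamma\le1+5\delta.$$
Criterion (b) applies.

*A standard starting position, waiting case.* By (10), $y\le Y(R)<1/2<\rho+2\delta$. Follow Lemma 3 until time $T-R$, stopping earlier if $Y$ reaches $\rho+2\delta$. Since $U\ge y$, the bound $Y\ge y$ persists. If there is no early stop, (b) applies with $z=(Y-y)/\rho$.

Suppose instead that the stop occurs at a time $c>R$. Then $c\le4p^{-1/2}$, because afterwards $U\le\rho+\delta$. By (S1), (11) and the continuation in Lemma 3, the point $Y(c)$ and the committed path lie in
$$\big[\rho U_0(c+h)-\delta,\ U_0(c)+2\delta\big].$$
Let $l$ be the length of this interval. If $U_0(c)=\rho$, then $l<0.3$, and (a) applies because $p(c+3h)=o(1)$. Otherwise,
$$2l\le1+E+6\delta-E\big(2g(c-h)-g(c)\big).$$
As $c\ge h^2$, we have $2g(c-h)-g(c)\ge c^2/10$. Hence $2l\le1-p(c+3h)$, and (a) applies again.

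By (6), every starting position is safe. Therefore $m(H)\le\max\{m(3\tau),m(H-1)\}$ for $H\ge3\tau$. It follows that $m$ is bounded, which proves (7) for all $p$ below some absolute $p_0$.

Finally, let $p<p_0$ and $\tau<\tau_c(p)$. By continuity, there is a $p'\in(p,p_0)$ with $\tau<\tau_c(p')$. Estimate (7) for $p'$ and Lemma 1 stabilize (2) at delay $\tau_c(p')$, and hence at delay $\tau$. Theorem 1 gives the converse. ∎

## 6 Examples

### 6.1 Comparison with the $\mathcal L_1$ stability condition

For the first-order plant with $\theta_b>a>0$, the condition of [1] is $\theta_bf<1$, where
$$f=\Big\|\frac{1+e^{-\tau s}F(s)}{s+a}\Big\|_{\mathcal L_1},\qquad F(s)=\frac{-k}{s+k+ke^{-\tau s}-ke^{-\hat\tau s}}.$$
Here $k$ is the filter bandwidth and $\hat\tau$ is the compensation delay.

The impulse response inside the norm equals $e^{-at}$ on $[0,\tau)$. If it is integrable, its integral is zero, because $F(0)=-1$. Thus $f\ge2(1-e^{-a\tau})/a$. This value is approached with $\hat\tau=\tau$ and $k\to\infty$, since the response then converges in $L^1$ to that of $(1-e^{-\tau s})/(s+a)$. Some tuning therefore meets the condition if and only if
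$$\tau<\tau_{\mathcal L_1}:=\frac1a\ln\frac{2\theta_b}{2\theta_b-a}.$$

In contrast, when $\theta_b/a>1$ is sufficiently close to 1, Theorem 3 gives
$$\tau^*=\frac1{\theta_b-a}\ln\frac{3\theta_b-a}{\theta_b}+\frac1{2\theta_b}\ln\frac{3\theta_b-a}{\theta_b-a}.$$
This diverges as $\theta_b\downarrow a$, whereas $\tau_{\mathcal L_1}<(\ln2)/a$. For every $\theta_b>a$, Theorem 2 gives $\tau_m\le\tau^*\le\tau_c$. Some values for $a=1$ follow.

| $\theta_b$ | $\tau_{\mathcal L_1}$ | $\tau_m$ | $\tau_c$ |
|---|---|---|---|
| 2 | 0.288 | 1.155 | 1.319 |
| 1.1 | 0.606 | 8.403 | 8.801 |
| 1.01 | 0.683 | 71.96 | 72.44 |

Theorem 1 also applies to the second-order example of [1], in which
$$A_m=\begin{pmatrix}0&1\\-1&-1.4\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad\theta_b=2.$$
The parameter $\theta=(1+\alpha,\,0.4+\alpha)^\top$ is admissible for $\alpha(t)\in[-2.08,0.68]$. With this choice, $x_1+x_2$ satisfies (2) with $p=0.68$ and $B=2.76$. Hence no causal controller stabilizes that uncertainty class for $\tau\ge1.94$. For comparison, [1] reports certified delays up to $0.233$ with $\hat\tau=\tau$.

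### 6.2 A plant for which the bound is not attained

**Theorem 4.** *If $p=3B$, then $\tau^*<\tau_c$.*

*Proof.* Here $p=3$, $e^{-h}=3/4$ and $e^{pT}=8$. Let $\ell=\ln(8/7)$. Suppose that (3) holds for a delay $\tau$ so close to $\tau_c$ that $T'=\tau-h\ge h+\ell$. Take $x(0)=1$ and $\sigma=0$. For $\beta$ vanishing after $s$, and $0\le t-s\le h+\ell$, put
$$I_\beta(s,t)=\int_s^te^{r-t}\xi_\beta(r)\,dr.$$
Let $W$ be the supremum of $e^{ps}|I_\beta(s,t)|$ over all such $\beta$, $s$ and $t$. Then $0<W<\infty$.

As in (5), if $\beta'=\beta+1_{[s,t]}$ and $[s',t']\subset[t,s+\tau]$, then
$$(1-e^{s'-t'})I_\beta(s,t)=I_\beta(s',t')-I_{\beta'}(s',t'). \tag{15}$$

Define $G_\beta(s)=7I_\beta(s,s+h)+4I_\beta(s+\ell,s+h)$. Apply (15) to its two terms, with $[s',t']=[s+T',s+\tau]$ and $[s+\tau,s+\tau+\ell]$, respectively. Denoting the two pulsed histories by $\beta'$ and $\beta''$, we obtain
$$G_\beta(s)=32I_\beta(s+T',s+\tau+\ell)-28I_{\beta'}(s+T',s+\tau)-32I_{\beta''}(s+\tau,s+\tau+\ell).$$
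Since $e^{-ph}=27/64$, this gives $|G_\beta(s)|\le\frac{147}2We^{-p(s+T')}$.

For an arbitrary admissible $[s,t]$ and $\beta'=\beta+1_{[s,t]}$, (15) also gives
$$\Big(\frac74+\frac47\Big)I_\beta(s,t)=G_\beta(s+T')-G_{\beta'}(s+T').$$
Taking suprema yields $e^{2pT'}\le147\cdot28/65<63.4$, whereas $e^{2pT}=64$. Thus $\tau$ is bounded away from $\tau_c$. ∎

## 7 Conclusion

We have determined the exact largest compensable delay for a first-order plant with an arbitrarily varying pole, provided that $p/B$ is sufficiently small. In that range, one binary choice of the parameter per period limits the delay as severely as arbitrary variation does. For every first-order plant of [1] with $\theta_b>a$, the limit is determined to within $1/(2\theta_b)$. It can exceed the delays certified there by an arbitrarily large factor.

We have not computed $p_0$, and the present estimates would give a very small value. Theorem 4 shows that the formula fails at $p=3B$, but it remains open whether it holds for all $p<B/2$, which is the range of Hurwitz first-order plants. The controller proves attainability for a known delay, and we make no claim about its complexity or its robustness to delay mismatch.
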